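# The Price of Scale-freeness in Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGrad, Adam, AdamW and SignSGD, run without a stabilizing constant, are *scale-free*: their iterates are unchanged if a coordinate of all the gradients is multiplied by a positive number. This invariance has been proposed as a reason for their success in deep learning. Yet their known guarantees under the standard non-convex assumptions carry a polynomial factor in the dimension $d$, whereas Stochastic Gradient Descent (SGD) finds an $\epsilon$-stationary point with $O(L\Delta\sigma^2/\epsilon^4)$ stochastic gradients in every dimension.

This paper shows how much of this gap is forced by the invariance itself:

1. For scale-free algorithms that treat all coordinates alike, as the above optimizers do, the minimax complexity for $\sigma\ge\epsilon$ is $\tilde\Theta(\sqrt d\,L\Delta\sigma^2/\epsilon^4+d\sigma^2/\epsilon^2)$. A simple new algorithm attains it, reducing the known factor $d^2$ to $\sqrt d$.
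2. Every scale-free algorithm needs $\Omega(d\sigma^2/\epsilon^2)$ stochastic gradients, even on convex functions, and this is tight in high dimension. If coordinates may be treated differently, the rate of SGD can be recovered at an additive cost polynomial in $d$.
3. With exact gradients, the complexity of deterministic scale-free algorithms is $\Theta(dL\Delta/\epsilon^2)$. Hence no tuning of scale-free Adam or AdamW matches the new algorithm.

## 1 Introduction

The gradients of a deep network can differ by many orders of magnitude from one layer to another. Zhuang (2022, Chapter 3) argues that a good optimizer should be indifferent to these scales. He links this property to the advantage of AdamW over Adam with $\ell_2$ regularization, and shows that on some functions it has the effect of the best diagonal preconditioner. We ask what the property costs.

We study the problem $\min_{x\in\mathbb R^d}F(x)$ under the usual assumptions.

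**Assumption 1.1.** $F$ is $L$-smooth, that is, $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$ for all $x,y$. Moreover, $F(0)-\inf F\le\Delta$.

**Assumption 1.2.** Given $x$, the oracle draws a fresh sample $\xi$ and returns $g(x,\xi)$, where $\mathbb E\,g(x,\xi)=\nabla F(x)$ and $\mathbb E\|g(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.

### 1.1 Scale-free Algorithms and Oracle Complexity

An algorithm with $N$ calls has a random seed $\omega$. It queries $z_t=\mathcal A_t(\omega;g_1,\dots,g_{t-1})$ and receives $g_t$, for $t=1,\dots,N$. It then outputs $\hat x=\mathcal A_{N+1}(\omega;g_1,\dots,g_N)$. The measurable maps $\mathcal A_t$ are arbitrary and may depend on $d,L,\Delta,\sigma,\epsilon$. We call the algorithm:

- **scale-free** if $\mathcal A_t(\omega;\Lambda g_1,\dots,\Lambda g_{t-1})=\mathcal A_t(\omega;g_1,\dots,g_{t-1})$ for every positive diagonal matrix $\Lambda$ (Orabona and Pál, 2015; Zhuang, 2022);
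- **symmetric** if $\mathcal A_t(\omega;\Pi g_1,\dots,\Pi g_{t-1})=\Pi\mathcal A_t(\omega;g_1,\dots,g_{t-1})$ for every permutation matrix $\Pi$;
- **deterministic** if the queries do not depend on $\omega$ and the output is one of them, possibly picked at random. A last or averaged iterate can be made a query with one more call.

Started at the origin with zero stabilizer, AdaGrad, RMSProp, Adam, AdamW, Lion, SignSGD and the generalized SignSGD of Zhuang (2022, Chapter 4) have all three properties. This holds for all batch sizes and all schedules of step size, momentum and decoupled weight decay.

Let $N_{\rm sf}$ be the least $N$ for which some scale-free algorithm guarantees $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on every instance satisfying Assumptions 1.1 and 1.2. Define $N_{\rm sym}$ and $N_{\rm det}$ in the same way for symmetric scale-free and deterministic scale-free algorithms. We write
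$$K=\frac{L\Delta}{\epsilon^2},\qquad S=\frac{\sigma^2}{\epsilon^2},\qquad \ell=\log_2(Kd),$$
and assume $K,d\ge8$ throughout.

### 1.2 What Scale-freeness Costs

SGD needs $O((1+S)K)$ calls (Ghadimi and Lan, 2013), which is optimal (Arjevani et al., 2023). In contrast, the bounds for SignSGD (Bernstein et al., 2018), AdaGrad (Jiang et al., 2024) and AdamW (Li et al., 2025) lose a factor $d^2$ in the leading term. They control the $\ell_1$ norm of the gradient and give nothing better for the $\ell_2$ norm. Direct $\ell_2$ analyses under bounded stochastic gradients lose at least a factor $d$; see the discussion in Jiang et al. (2024).

The related lower bounds concern a single algorithm or the $\ell_1$ norm (Jiang et al., 2024; Tao et al., 2026). So they do not tell whether the loss comes from the analyses, from the particular algorithms, or from scale-freeness. Our main result answers this question.

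**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following hold whenever $\min(d,K)\ge C\ell^4$.*

*(a) If $S\ge1$ or $K\ge\sqrt d$, then*
$$c\left(\frac{(1+S)K\sqrt d}{\ell^6}+Sd\right)\le N_{\rm sym}\le C\left((1+S)K\sqrt d+Sd\right).$$

*(b) We have $Sd/64\le N_{\rm sf}\le C(1+S)(K+d^9\ell^2)$. If $S\ge1$ and $d\ge K^2$, then $N_{\rm sf}=\Theta(Sd)$.*

*(c) We have $N_{\rm det}\ge Kd/8$ for every $\sigma$, and $N_{\rm det}=\Theta(Kd)$ for $\sigma=0$.*

Only the lower bound in (a) uses the condition on $\min(d,K)$.

### 1.3 Structure of the Paper

Section 2 introduces the new algorithm and proves the upper bound in (a). Section 3 proves the three lower bounds. Section 4 shows how breaking the symmetry removes the factor $\sqrt d$. Together, Theorems 2.1, 3.1, 3.2, 3.6 and 4.1 give Theorem 1.1. Section 5 concludes.

### 1.4 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Products, quotients, absolute values and maxima of vectors are element-wise, with $0/0=0$. The all-ones vector is $\mathbf 1$, and $\mathbf e_j$ is the $j$-th basis vector.

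Replacing $F(x)$ by $(L/\epsilon^2)F(\epsilon x/L)$ preserves our classes of algorithms and gives $L=\epsilon=1$, $\Delta=K$ and $\sigma^2=S$. We call this the *normalized setting*.

## 2 Adaptation to Gradient Scales with Learned Clipping Levels

SignSGD moves every coordinate at full speed, including those whose gradient is mostly noise. Coordinate-wise clipping avoids this, but a clipping level has the units of a gradient, so a scale-free algorithm cannot be given one. We therefore let each coordinate learn its own level.

### 2.1 Drawdown SGD

> **Algorithm 1: Drawdown SGD**
>
> **Input:** step size $\eta$, batch size $B$, number of steps $T$. Set $x_1=0$ and $\theta_1=0$.
>
> **For** $t=1,\dots,T$:
> 1. Let $g_t$ be the average of $B$ oracle calls at $x_t$.
> 2. Set $u_t=g_t/\max(|g_t|,\theta_t)$ and $x_{t+1}=x_t-\eta u_t$.
> 3. Draw a scalar $s_t$ uniformly from $[0,1]$. Let $g'_t$ be the average of $B$ oracle calls at $y_t=x_t-s_t\eta u_t$.
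> 4. Set $\theta_{t+1}=\max(\theta_t-u_tg'_t,\,0)$.
>
> **Output:** $\hat x$ drawn uniformly from $x_1,\dots,x_T$.

The product $\eta u_{t,j}g'_{t,j}$ estimates how much coordinate $j$ lowered $F$. Up to the factor $\eta$, the level $\theta_{t,j}$ is the distance of the running sum of these gains below its record value, that is, its *drawdown*. A coordinate that keeps gaining takes sign steps, and one that has been losing slows down.

Multiplying coordinate $j$ of all gradients by a positive constant multiplies $\theta_{t,j}$ by the same constant and leaves $u_t$ unchanged. So Algorithm 1 is scale-free. It is also symmetric, since all coordinates share $s_t$.

**Theorem 2.1.** *Under Assumptions 1.1 and 1.2, Algorithm 1 guarantees*
$$\mathbb E\|\nabla F(\hat x)\|\le\frac{2\Delta}{\eta T}+\left(\frac{4\sigma}{\sqrt B}+3L\eta\sqrt d\right)\sqrt{1+\frac dT}.\tag{1}$$
*Consequently, $N_{\rm sym}=O\big((1+S)K\sqrt d+Sd+(Kd)^{2/3}\big)$.*

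The last term equals $(K\sqrt d)^{2/3}d^{1/3}\le\max(K\sqrt d,d)$. It can therefore be dropped if $S\ge1$ or $K\ge\sqrt d$.

**Coordinate-wise guarantees.** The algorithm keeps the known advantage of sign methods. Suppose that $|\partial_jF(x)-\partial_jF(y)|\le L_j\|x-y\|_\infty$ and that coordinate $j$ of the noise has variance at most $\sigma_j^2$. We will also prove
$$\mathbb E\|\nabla F(\hat x)\|_1\le\frac{2\Delta}{\eta T}+\frac{5\sum_j\sigma_j}{\sqrt B}+4\eta\sum_jL_j.\tag{2}$$
This gives the leading term $\Delta(\sum_jL_j)(\sum_j\sigma_j)^2\epsilon^{-4}$ that Zhuang (2022, Chapter 4) obtains for generalized SignSGD in the case of bounded smoothness.

**Origin of the ingredients.** Adjusting step sizes through products of gradients goes back to Kesten (1958). Learning them online from two gradients per step is the idea of SGDOL (Zhuang et al., 2019), which is not scale-free. Querying a random point of the step is taken from Zhang et al. (2020) and Cutkosky et al. (2023).

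### 2.2 Convergence Analysis of Drawdown SGD

The proof uses two lemmas. For $\lambda>0$, define the Huber function
$$\psi_\lambda(a)=\max_{|v|\le1}\left(av-\lambda v^2/2\right).$$
It is even, convex and 1-Lipschitz. It satisfies $0\le\psi_\lambda(a)\le a^2/(2\lambda)$ and $\psi_\lambda(2a)\le4\psi_\lambda(a)$. For a vector $a$, the choice $v_j=a_j/\|a\|$ gives
$$\sum_j\psi_\lambda(a_j)\ge\|a\|-\lambda/2.\tag{3}$$

The first lemma compares the learned level with every fixed level $\lambda$.

**Lemma 2.2.** *Let $a,b\in\mathbb R$, $\theta\ge0$ and $\lambda>0$. Put $\gamma=ab/\max(|a|,\theta)$ and $\theta^+=\max(\theta-\gamma,0)$. Then*
$$\gamma+\frac{(\theta-\lambda)^2-(\theta^+-\lambda)^2}{2\lambda}\ge\frac12\psi_\lambda(a)-\frac{(a-b)^2}{2\lambda}.$$

*Proof of Lemma 2.2.* Let $R$ be the left-hand side and $e=|a-b|$. Expanding the squares gives
$$R=\frac{2\gamma\theta-\gamma^2}{2\lambda}\ \text{ if }\gamma\le\theta,\qquad R=\gamma-\theta+\frac{\theta^2}{2\lambda}\ \text{ if }\gamma>\theta.$$

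**Case 1: $\gamma\le0$ or $\max(|a|,\gamma)\le\theta$.** Here $\gamma\le\theta$ and $\gamma\theta\ge\gamma\max(|a|,\theta)=ab$. Also $\gamma^2\le b^2$. Hence
$$R\ge\frac{2ab-b^2}{2\lambda}=\frac{a^2-e^2}{2\lambda},$$
which suffices.

**Case 2: $\gamma>0$ and $\max(|a|,\gamma)>\theta$.** If $\gamma\le\theta$, then $R\ge\gamma^2/(2\lambda)\ge\psi_\lambda(\gamma)$. If $\gamma>\theta$, then $R\ge\gamma-\theta+\psi_\lambda(\theta)\ge\psi_\lambda(\gamma)$.

Next, either $|a|>\theta$, so that $\gamma=\operatorname{sign}(a)b\ge|a|-e$, or else $\gamma>\theta\ge|a|$. In both cases $|a|\le\gamma+e$. By convexity,
$$\psi_\lambda(a)\le\tfrac12\psi_\lambda(2\gamma)+\tfrac12\psi_\lambda(2e)\le2\psi_\lambda(\gamma)+e^2/\lambda\le2R+e^2/\lambda.\qquad\square$$

**Lemma 2.3.** *For all $\lambda_1,\dots,\lambda_d>0$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\sum_{j=1}^d\mathbb E\,\psi_{\lambda_j}(g_{t,j})\le\frac{2\Delta}\eta+\sum_{j=1}^d\lambda_j+\sum_{t=1}^T\sum_{j=1}^d\frac{\mathbb E(g'_{t,j}-g_{t,j})^2}{\lambda_j}.$$

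*Proof of Lemma 2.3.* We have $F(x_t)-F(x_{t+1})=\eta\int_0^1\langle\nabla F(x_t-s\eta u_t),u_t\rangle\,ds$. Taking expectations and summing gives $\sum_t\mathbb E\langle g'_t,u_t\rangle\le\Delta/\eta$.

Now apply Lemma 2.2 with $(a,b,\theta,\lambda)=(g_{t,j},g'_{t,j},\theta_{t,j},\lambda_j)$, so that $\gamma=u_{t,j}g'_{t,j}$. Sum over $t$ and $j$. For each $j$, the terms involving $\theta$ telescope to at most $\lambda_j/2$. Taking expectations and multiplying by 2 proves the claim. $\square$

*Proof of Theorem 2.1 and of (2).* The noise in $g'_t$ is centered given $x_t$, $g_t$ and $y_t$. Therefore
$$\mathbb E\|g'_t-g_t\|^2\le\frac{3\sigma^2}B+2\,\mathbb E\|\nabla F(y_t)-\nabla F(x_t)\|^2.\tag{4}$$
Since $\|u_t\|\le\sqrt d$, this is at most $\nu^2:=3\sigma^2/B+2L^2\eta^2d$.

Use Lemma 2.3 with all $\lambda_j=\lambda$, together with (3) and $\mathbb E\|g_t\|\ge\mathbb E\|\nabla F(x_t)\|$. We get
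$$\mathbb E\|\nabla F(\hat x)\|\le\frac{2\Delta}{\eta T}+\lambda\left(\frac12+\frac dT\right)+\frac{\nu^2}\lambda.$$
Minimizing over $\lambda$ gives (1).

In the normalized setting, choose
$$T=\left\lceil\max\left(108K\sqrt d,\,(108Kd)^{2/3}\right)\right\rceil,\qquad\eta=\frac1{9\sqrt{d(1+d/T)}},\qquad B=1+\lfloor144S(1+d/T)\rfloor.$$
The terms of (1) containing $\sigma$ and $L$ are each at most $1/3$. The first term is at most $18K\sqrt d/T+18Kd/T^{3/2}\le1/3$. The number of calls is $2BT\le2T+288S(T+d)$. This has the stated order because $S(Kd)^{2/3}\le S(K\sqrt d+d)$.

For (2), the argument for (4) gives $\mathbb E(g'_{t,j}-g_{t,j})^2\le\nu_j^2:=3\sigma_j^2/B+2L_j^2\eta^2$. Let $\lambda_j$ decrease to $\nu_j$ in Lemma 2.3 and use $\psi_\lambda(a)\ge|a|-\lambda/2$. This yields $\mathbb E\|\nabla F(\hat x)\|_1\le2\Delta/(\eta T)+\frac52\sum_j\nu_j$, which implies (2). $\square$

## 3 When Scale-freeness Becomes a Problem

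A scale-free algorithm cannot distinguish an important coordinate from a negligible one whose gradients are proportional to it. We use this fact in three ways: against all algorithms in Section 3.1, against symmetric ones in Section 3.2, and against deterministic ones in Section 3.3. All proofs are in the normalized setting.

### 3.1 No Scale-free Algorithm is Dimension-free

**Theorem 3.1.** *We have $N_{\rm sf}\ge Sd/64$. This holds already for convex functions with $\Delta=8\epsilon^2/L$, on which SGD needs $O(1+S)$ calls.*

The hard function is a multiclass loss with a smoothed label. The label is visible in every gradient, but only through the scale of one coordinate.

*Proof of Theorem 3.1.* We may assume $S>0$. Let $\mathcal C=\{p\ge0:\sum_jp_j=4\}$, and let $p(x)$ be the Euclidean projection of $x$ onto $\mathcal C$. For $J\in\{1,\dots,d\}$, put $w^J=\frac2d\mathbf 1+2\mathbf e_J\in\mathcal C$ and
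$$F_J(x)=\max_{p\in\mathcal C}\left(\langle p,x\rangle-\tfrac12\|p\|^2\right)-\langle w^J,x\rangle.$$
This function is convex and 1-smooth, with gradient $p(x)-w^J$. We have $F_J(0)\le0$, and taking $p=w^J$ shows $F_J\ge-8$.

The oracle returns $\frac S4\pi-w^J$, where the $\pi_j$ are independent Poisson variables with means $4p_j(x)/S$. It is unbiased and has variance $S$.

Take a scale-free algorithm with $N\le Sd/64$ calls. Define a *reference run* by feeding it $\frac S4\pi-\frac2d\mathbf 1$ instead, and let $\hat x^0$ be its output. All runs use the same seed, and generate the Poisson variables from the same uniform variables.

Say that $j$ is *hit* if $\pi_j>0$ at some call of the reference run. The expected number of hit coordinates is at most $16N/S\le d/4$.

Suppose $J$ is not hit. By induction on the calls, the run on $F_J$ receives the reference gradients with coordinate $J$ multiplied by $d+1$. So it makes the same queries and outputs $\hat x^0$. For $J$ uniform and independent of the reference run, it follows that
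$$\mathbb E\|\nabla F_J(\hat x)\|\ge\mathbb E\left[\big(w^J_J-p_J(\hat x^0)\big)\mathbb I\{J\text{ is not hit}\}\right]>2\cdot\frac34-\frac4d\ge1.$$
Thus the algorithm fails on some $F_J$. $\square$

### 3.2 Symmetric Algorithms Lose a Factor $\sqrt d$

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that $N_{\rm sym}\ge c(1+S)K\sqrt d/\ell^6$ whenever $\min(d,K)\ge C\ell^4$.*

The idea is to give each coordinate of a hard function $m$ followers whose gradients are $m$ times smaller. The algorithm must move the followers together with their leader, so every step becomes about $\sqrt m$ times longer. Smoothness then allows the gradient to change $\sqrt m$ times faster along its path. Three lemmas make this precise.

**Lemma 3.3.** *Consider a symmetric scale-free algorithm. Suppose that for some $\kappa>0$ all gradients received so far satisfy $g_{s,j}=\kappa g_{s,i}$. Then coordinates $i$ and $j$ of the next query, or of the output, are equal.*

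*Proof of Lemma 3.3.* Dividing coordinate $j$ of the gradients by $\kappa$ does not change the next point. The rescaled history is invariant under the transposition of $i$ and $j$. By symmetry, so is the next point. $\square$

**Lemma 3.4.** *Let $\Phi:\mathbb R^D\to\mathbb R$ be $C_0$-smooth and $G$-Lipschitz, with $C_0\ge1$ and $G>0$. Let $m\ge1$ be an integer and $Q=\sqrt m$. There is a function $\Psi$ on $(\mathbb R^D)^{m+1}$ that is $(14C_0/Q)$-smooth and $6G$-Lipschitz, and satisfies*
$$\Psi(0)-\inf\Psi\le2(\Phi(0)-\inf\Phi)+G^2Q,$$
$$\nabla\Psi(a,a,\dots,a)=\left(\nabla\Phi(a),\tfrac1m\nabla\Phi(a),\dots,\tfrac1m\nabla\Phi(a)\right)\quad\text{for all }a\in\mathbb R^D.\tag{5}$$

*Proof of Lemma 3.4.* For $x=(x^0,\dots,x^m)$, write $\bar x=\frac1m\sum_{i=1}^mx^i$ and $w=x^0-\bar x$. Define
$$\Psi(x)=(2-Q)\,\Phi(\bar x)+Q\,\Phi(\bar x+w/Q)+G\sqrt{G^2Q^2+\|w\|^2}.$$

The linear maps sending $x$ to $\bar x$, to $\bar x+w/Q$ and to $w$ have norms at most $1/Q$, $3/Q$ and $2$, respectively. As a function of $w$, the last term is $G$-Lipschitz and $(1/Q)$-smooth. Also $|2-Q|\le Q$. So the smoothness constant is at most $(C_0+9C_0+4)/Q$, and the Lipschitz constant is at most $G+3G+2G$.

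Since $Q(\Phi(\bar x+w/Q)-\Phi(\bar x))\ge-G\|w\|$, we have $\Psi(x)\ge2\Phi(\bar x)$. Together with $\Psi(0)=2\Phi(0)+G^2Q$, this bounds the gap.

At $(a,\dots,a)$ we have $w=0$. The gradient in $x^0$ is $\nabla\Phi(a)$, and the gradient in each other block is $\frac1m\big((2-Q)+(Q-1)\big)\nabla\Phi(a)$. $\square$

To leave room for many followers, we need a hard function in few dimensions. Such functions were asked for by Chewi et al. (2023) and have recently been found, even in constant dimension (arXiv:2612.39689; Ou and Paudice, 2027). We also need a small Lipschitz constant, so we give a self-contained construction. As in Carmon et al. (2020), it hides random vectors that can only be discovered one at a time.

**Lemma 3.5.** *There is an absolute constant $C_0\ge1$ with the following property. For every integer $k\ge1$ there is a random function $\Phi:\mathbb R^D\to\mathbb R$, with $D\le12k^2$, such that:*

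*(i) $\Phi$ is always $C_0$-smooth and $C_0k^2$-Lipschitz, and $\Phi(0)-\inf\Phi\le C_0k2^k$;*

*(ii) for every randomized algorithm with fewer than $2^k$ exact gradient calls, the output satisfies $\|\nabla\Phi(\hat x)\|\ge1/2$ with probability at least $3/4$.*

*Proof of Lemma 3.5.*

**Construction.** Let $b=2k+4$ and $D=2kb$. On $\mathbb R^b$, let $\rho(y)=\sqrt{1+\|y\|^2}$. Fix two smooth radial functions whose profiles do not depend on $b$:

- $\chi$ takes values in $[0,1]$ and is radially nonincreasing. It equals 1 for $\|y\|\le1$ and 0 for $\|y\|\ge2$.
- $\beta$ takes values in $[-4,0]$ and is radially nondecreasing. It is constant for $\|y\|\le1/2$, has radial slope at least 2 for $1\le\|y\|\le2$, and equals 0 for $\|y\|\ge3$.

A *target* is a uniform random point $v$ of the ball of radius 6 centered at the origin of $\mathbb R^b$. Put
$$\chi_v(y)=\chi(y-v),\qquad\beta_v(y)=\beta(y-v),\qquad q_v(y)=\rho(y-v)-\rho(y)-6\in[-12,0].$$
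The gradients and Hessians of these functions are bounded in norm by an absolute constant.

We recursively define a random pair $(f,\Gamma)$ of level $l$ on $(\mathbb R^b)^{2l}$. It will satisfy $-h_l\le f\le0$, where $h_l=28\,l\,2^l$. At level 0, let $f=0$ and $\Gamma=1$.

At level $l\ge1$, take independent pairs $(f^0,\Gamma^0)$ and $(f^1,\Gamma^1)$ of level $l-1$, and two new independent targets $v,v'$. Let $r=2^l$ and $c_l=h_{l-1}+12r$. Write the argument as $x=(z,ry,ry')$ with $y,y'\in\mathbb R^b$, and set
$$\begin{aligned}
A^0&=f^0(z)+r\,\Gamma^0(z)\,q_v(y),\\
A^1&=f^1(z)+r\,\Gamma^1(z)\,q_{v'}(y')-c_l,\\
f(x)&=(1-\chi_v(y))A^0+\chi_v(y)A^1+r\beta_v(y),\\
\Gamma(x)&=\chi_{v'}(y').
\end{aligned}$$
Then $-2c_l\le A^1\le-c_l\le A^0\le0$. Since $2c_l+4r=h_l$, the bound on $f$ holds.

Finally, let $R_0=0$ and $R_l(x)=R_{l-1}(z)+r\rho(y)+r\rho(y')$. The function of level $l$ is $\Phi=f+R_l$, and the lemma uses level $k$.

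In words, $\Gamma=1$ signals that a problem is solved. Solving the first copy reveals $v$. Moving $y$ to $v$ then installs the second copy on the same variables $z$.

**Proof of (i).** Let $a_l$ and $a'_l$ be the suprema of $\|\nabla f\|$ and $\|\nabla^2f\|$ over all points and targets at level $l$. As functions of $x$, all of $\Gamma^0,\Gamma^1,\chi_v,\beta_v,q_v,q_{v'}$ have gradients $O(1/r)$ and Hessians $O(1/r^2)$.

Hence $A^0$ and $A^1$ have values $O(lr)$, gradients at most $a_{l-1}+O(1)$, and Hessians at most $a'_{l-1}+O(1/r)$. The weights $1-\chi_v$ and $\chi_v$ are nonnegative and sum to one, so the product rule gives
$$a_l\le a_{l-1}+O(l),\qquad a'_l\le a'_{l-1}+O\big((a_{l-1}+l)2^{-l}\big).$$
Thus $a_l=O(l^2)$ and $a'_l=O(1)$. The function $R_k$ is 1-smooth, $\sqrt{2k}$-Lipschitz and minimized at 0. In particular, the gap of $\Phi$ is at most $h_k$. This proves (i).

**The gradient is large unless $\Gamma=1$.** We show by induction that, at every level,
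$$\Gamma(x)<1\ \text{ and }\ \mu\ge0\quad\Longrightarrow\quad\|\nabla(\Phi-\mu\Gamma)(x)\|\ge1/2.\tag{6}$$
At level 0 there is nothing to prove. At level $l\ge1$, write $\Phi^i=f^i+R_{l-1}$ for $i=0,1$. It suffices to bound the gradient in one block of variables.

*Case 1: $1<\|y-v\|<2$.* The gradient in the block $ry$ is
$$\Big[\nabla\rho(y)+(1-\chi_v(y))\Gamma^0(z)\nabla q_v(y)\Big]+\frac{A^1-A^0}r\nabla\chi_v(y)+\nabla\beta_v(y).$$
The bracket is a convex combination of $\nabla\rho(y)$ and $\nabla\rho(y-v)$, so its norm is at most 1. The other two terms are nonnegative multiples of $y-v$, and the last has norm at least 2. So the sum has norm at least 1.

*Case 2: $\|y-v\|\ge2$.* Here $\chi_v$ and its gradient vanish. If $\Gamma^0(z)=1$, the gradient in the block $ry$ is $\nabla\rho(y-v)+\nabla\beta_v(y)$. Both terms are nonnegative multiples of $y-v$, and the first has norm at least $1/2$. If $\Gamma^0(z)<1$, the gradient in $z$ is $\nabla(\Phi^0-\mu'\Gamma^0)(z)$ with $\mu'=-rq_v(y)\ge0$, and the induction hypothesis applies.

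*Case 3: $\|y-v\|\le1$.* Here $\chi_v=1$. If $\Gamma^1(z)=1$, the gradient in the block $ry'$ is $\nabla\rho(y'-v')-\frac\mu r\nabla\chi_{v'}(y')$. Both terms are nonnegative multiples of $y'-v'$. The first has norm at least $1/2$, because $\Gamma(x)<1$ forces $\|y'-v'\|>1$. If $\Gamma^1(z)<1$, the gradient in $z$ is $\nabla(\Phi^1-\mu'\Gamma^1)(z)$ with $\mu'=-rq_{v'}(y')\ge0$, and the induction hypothesis applies.

**Proof of (ii).** Order the targets recursively: those of copy 0, then $v$, then those of copy 1, then $v'$. At level $k$ this gives independent targets $v_1,\dots,v_M$, with $M=2^{k+1}-2\ge2^k$. Write $\chi_i,\beta_i,q_i$ for the functions of $x$ attached to $v_i$. Note that $\Gamma=\chi_M$.

Expanding the recursion writes $f$ as a polynomial in these functions, with non-random coefficients. We claim that every monomial containing $q_i$ with $i\ge2$ also contains $\chi_{i-1}$. By induction, only three targets need checking at each level:

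- The target $v$ comes first if $l=1$. Otherwise $q_v$ is multiplied by $\Gamma^0$, which is the function $\chi$ of its predecessor.
- The first target of copy 1, if there is one, follows $v$, and all of $f^1$ is multiplied by $\chi_v$.
- The function $q_{v'}$ is multiplied by $\chi_v\Gamma^1$, which contains the function $\chi$ of its predecessor.

Say that $x$ *touches* $i$ if the block of $x$ on which $\chi_i$ depends, divided by its scale $r$, is at distance less than 3 from $v_i$. By comparing volumes, a point independent of $v_i$ touches $i$ with probability at most $2^{-b}$.

Let $\Phi^{[t]}$ be $\Phi$ with all monomials involving an index larger than $t$ deleted. By the claim, each deleted monomial has a factor $\chi_i$ or $\beta_i$ with $i\ge t$. If $x$ does not touch $i$, this factor and its gradient vanish at $x$. Therefore $\nabla\Phi(x)=\nabla\Phi^{[t]}(x)$ whenever $x$ touches no $i\ge t$.

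Now run the algorithm while answering its $t$-th query with $\nabla\Phi^{[t]}$. Count the output as its last point, so that there are at most $2^k\le M$ points. The $t$-th point depends only on the seed and on $v_1,\dots,v_{t-1}$. Hence, with probability at least $1-M^22^{-b}\ge3/4$, for every $t$ the $t$-th point touches no $i\ge t$.

On this event the run coincides with the true run on $\Phi$, and $\Gamma(\hat x)=0$. Applying (6) with $\mu=0$ proves (ii). $\square$

*Proof of Theorem 3.2.* Let $m=\lfloor d/(12\ell^2)\rfloor-1$ and $Q=\sqrt m$. For $C$ large, $m\ge d/(25\ell^2)\ge1$.

For an integer $1\le k\le\ell$, take $\Phi$ from Lemma 3.5, and take $\Psi$ from Lemma 3.4 with $G=C_0k^2$. Since $(m+1)D\le d$, we may view $\Psi$ as a function on $\mathbb R^d$ that ignores the remaining coordinates. Set
$$F(x)=\frac8\alpha\Psi(\alpha x),\qquad\alpha=\frac Q{112C_0}.$$
Then $F$ is 1-smooth and $48G$-Lipschitz. Its gap is at most $C_1(\ell2^k/Q+\ell^4)$ for an absolute constant $C_1\ge1$.

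Let $k$ be the largest integer with $2^k\le KQ/(2C_1\ell)$. For $C$ large, we have $1\le k\le\ell$ and the gap is at most $K$.

Following the idea of Arjevani et al. (2023), we make most oracle calls uninformative. The oracle returns $\nabla F(x)/p$ with probability $p$ and 0 otherwise, where $1/p=1+S/(48G)^2$. It is unbiased, and its variance is $(1/p-1)\|\nabla F(x)\|^2\le S$.

Take a symmetric scale-free algorithm with $N\le2^k/(4p)$ calls. By (5), Lemma 3.3 and induction, the $m+1$ blocks of each query and of the output are equal. So the run can be simulated with one evaluation of $\nabla\Phi$ per informative call.

Abort the simulation if it needs $2^k$ evaluations. By Markov's inequality, this has probability at most $1/4$. Lemma 3.5(ii) and (5) then give $\|\nabla F(\hat x)\|\ge4$ with probability at least $1/2$. So $\mathbb E\|\nabla F(\hat x)\|\ge2$ for some realization of $\Phi$, and the algorithm fails. We conclude that
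$$N_{\rm sym}>\frac{2^k}{4p}\ge\frac{KQ}{16C_1\ell}\left(1+\frac S{(48C_0\ell^2)^2}\right)\ge\frac{c\,(1+S)K\sqrt d}{\ell^6}.\qquad\square$$

### 3.3 Deterministic Algorithms Lose a Factor $d$

**Theorem 3.6.** *For every $\sigma\ge0$, we have $N_{\rm det}>d(K-3)/4$. For $\sigma=0$, we have $N_{\rm det}\le\lceil2Kd\rceil$.*

**Comparison with Adam.** When $S\le1$ and $K\ge\sqrt d$, Algorithm 1 uses $O(K\sqrt d)$ calls. Every optimizer listed in Section 1.1 is then slower in the worst case by a factor $\Omega(\sqrt d)$, however it is tuned. In particular, the randomness in Algorithm 1 cannot be removed.

The proof uses an oracle that always gives the same answer, as in Chewi et al. (2023) and Jiang et al. (2024). Here scale-freeness lets us decide afterwards which coordinate was the important one. We interpolate by a convex envelope, as in Azagra et al. (2018).

*Proof of Theorem 3.6.* Let $N\le d(K-3)/4$. Answer every query with $-\mathbf 1$, call the resulting queries $z_1,\dots,z_N$, and put $z_0=0$.

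In the complete graph on these points, give the edge between $z_s$ and $z_t$ the length $\frac14\|z_s-z_t\|^2$. Let $h_t$ be the shortest-path distance from $z_0$ to $z_t$. Then
$$|h_s-h_t|\le\tfrac14\|z_s-z_t\|^2.\tag{7}$$

Fix a shortest-path tree rooted at $z_0$, and identify each of its $N$ edges with its displacement vector $a$. For $a\ne0$ we have $2a_j-\frac14\|a\|^2\le4a_j^2/\|a\|^2$. Summing along the path to $z_t$ gives
$$2z_{t,j}-h_t\le\sum_{a\ne0}\frac{4a_j^2}{\|a\|^2},$$
where the sum on the right is over the whole tree. Its average over $j$ is at most $4N/d$. Fix a coordinate $j$ for which it is at most $4N/d$.

For $\delta>0$, let $w=2\mathbf e_j+\delta\mathbf 1$ and
$$q_t^\pm(x)=h_t-\langle w,x\rangle\pm\tfrac12\|x-z_t\|^2.$$
If $\delta$ is small enough, then for every $t$,
$$\min q_t^+=h_t-\langle w,z_t\rangle-\tfrac12\|w\|^2\ge-4N/d-3\ge-K.$$
Moreover, (7) implies $q_s^-\le q_t^+$ everywhere, for all $s$ and $t$.

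Let $V$ be the convex envelope of $\min_tq_t^++\frac12\|\cdot\|^2$, and let $F=V-\frac12\|\cdot\|^2$. The conjugate of $V$ is a maximum of quadratics with Hessian $I/2$. So $V$ is convex and 2-smooth, which makes $F$ 1-smooth.

The functions $-K+\frac12\|\cdot\|^2$ and $q_s^-+\frac12\|\cdot\|^2$ are convex minorants of $\min_tq_t^++\frac12\|\cdot\|^2$. Hence $F\ge-K$ and $q_s^-\le F\le q_s^+$ for all $s$. It follows that $F(0)=0$ and $\nabla F(z_s)=-w$ for all $s$.

Since $-w$ is a positive rescaling of $-\mathbf 1$, the algorithm queries the same points when run on $F$ with exact gradients. All of them have gradient norm larger than 2, so it fails.

For the upper bound, run sign descent with step size $1/d$. Smoothness gives $F(x_{t+1})\le F(x_t)-\frac1d\|\nabla F(x_t)\|_1+\frac1{2d}$. So the average gradient norm over $\lceil2Kd\rceil$ steps is at most 1. $\square$

## 4 Recovering the Rate of SGD by Breaking the Symmetry

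An algorithm that perturbs one coordinate at a time can measure the Hessian up to an unknown scaling of its rows. The true Hessian is symmetric, so this reveals the relative scales of coordinates that interact. We use this to show that the symmetry hypothesis in Theorem 3.2 is necessary.

**Theorem 4.1.** *We have $N_{\rm sf}=O\big((1+S)(K+d^9\ell^2)\big)$.*

We work in the normalized setting and put $\delta=d^{-5/2}/9$. For a $d\times d$ matrix $A$, define
$$\mathcal W(A)=\left\{w\in(0,\infty)^d:\ \|\operatorname{diag}(w)A\|\le2,\ \ |w_jA_{jk}-w_kA_{kj}|\le2\delta\ \text{ for all }j,k\right\}$$
and $\phi_j(A)=\inf_{w\in\mathcal W(A)}1/w_j$. The set $\mathcal W(A)$ contains every sufficiently small positive vector. Also, $\phi(\Lambda A)=\Lambda\phi(A)$ for every positive diagonal $\Lambda$.

**Lemma 4.2.** *Let $H$ be symmetric with $\|H\|\le1$, and suppose $|A_{jk}-H_{jk}|\le\delta$ for all $j,k$. Then $\phi(A)\le\mathbf 1$, and $\|Hu\|\le4\|\phi(A)\,u\|+1$ whenever $\|u\|_\infty\le1$.*

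*Proof of Lemma 4.2.* We have $\|A-H\|\le d\delta\le1$. So $\mathbf 1\in\mathcal W(A)$, which gives the first claim.

Join $j$ and $k$ by an edge if $|H_{jk}|\ge8d\delta$. For $w\in\mathcal W(A)$, the symmetry of $H$ gives
$$|w_j-w_k|\,|H_{jk}|\le\delta(2+w_j+w_k).$$
Along an edge, this implies $1+w_k\ge(1-\frac1{4d})(1+w_j)$. Thus $1+w_k\ge\frac34(1+w_j)$ for every $k$ in the connected component $I$ of $j$.

If $w_j\ge1$, it follows that $w_k\ge w_j/2$ on $I$, so the principal submatrix $A_{II}$ has norm at most $4/w_j$. The infimum defining $\phi_j$ may be restricted to such $w$, because $\mathbf 1\in\mathcal W(A)$. Hence
$$\|H_{II}\|\le4\min_{j\in I}\phi_j(A)+d\delta.$$
The entries of $H$ between different components form a matrix of norm at most $8d^2\delta$. Therefore $\|Hu\|\le4\|\phi(A)\,u\|+9d^2\delta\|u\|$, and the last term is at most 1. $\square$

*Proof of Theorem 4.1.*

**The algorithm.** Let $\eta=1/32$, $B=1+\lfloor S\rfloor$ and $P=d^7\lceil\ell\rceil$. Let $T$ be the least multiple of $P$ with $T\ge K+Pd^2\ell$. Run Algorithm 1 in epochs of $P$ steps, with two changes:

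- Keep a floor $\tau\in\mathbb R^d$, initially 0. Replace $\theta_t$ by $\max(\theta_t,\tau)$ at the start of each step.
- After each epoch, pick one of its steps $t$ uniformly at random and *audit* it. That is, compute the matrix $A$ described next, and replace $\tau$ by $\max(\tau,\phi(A))$.

Let $h=1/\sqrt d$ and $F_h(x)=\mathbb E F(x+hU)$, where $U$ is uniform on $[-1,1]^d$. Then $F_h$ is twice continuously differentiable and 1-smooth, and $\|\nabla F_h-\nabla F\|\le1$. The audit estimates the symmetric matrix
$$H_t=\int_0^1\nabla^2F_h\big(x_t+r(y_t-x_t)\big)\,dr,\qquad\|H_t\|\le1.$$

To estimate column $k$, draw $U$ and a uniform point $z$ of the segment $[x_t,y_t]$. Let $U^\pm$ be $U$ with its $k$-th entry replaced by $\pm1$. Query $z+hU^+$ and $z+hU^-$, and divide the difference of the answers by $2h$. The result has mean $H_t\mathbf e_k$ and second moment at most $1+Sd/2$.

By Chebyshev's inequality, any given entry of an average of $O((1+S)d/\delta^2)$ such samples is within $\delta$ of its mean with probability at least $3/4$. Let $A$ be the entry-wise median of $O(\log T)=O(\ell)$ independent averages. Then all entries of $A-H_t$ are at most $\delta$ in absolute value, with probability at least $1-T^{-3}$.

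An audit costs $O((1+S)d^7\ell)$ calls, so the whole algorithm uses $O((1+S)T)$ calls. Rescaling coordinate $j$ of the gradients rescales row $j$ of $A$, and also $\tau_j$ and $\theta_{t,j}$, by the same factor. So the algorithm is scale-free.

**Reduction to accurate audits.** We analyze an ideal run in which every inaccurate $A$ is replaced by $H_t$. It differs from the real run with probability at most $T^{-2}$. In both runs, $\|\nabla F(x_t)\|\le\sqrt{2K}+T\sqrt d\le3T^2$. So the two values of $\mathbb E\|\nabla F(\hat x)\|$ differ by at most 3.

In the ideal run, $\tau\le\mathbf 1$ by Lemma 4.2. Raising $\theta_{t,j}$ to $\tau_j$ therefore cannot increase $(\theta_{t,j}-1)^2$, and Lemma 2.3 remains valid with all $\lambda_j=1$. Put $W_t=\sum_j\psi_1(g_{t,j})$ and $e_t=\nabla F(y_t)-\nabla F(x_t)$. Using (4), we get
$$\sum_t\mathbb EW_t\le64K+d+3T+2\sum_t\mathbb E\|e_t\|^2.\tag{8}$$

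**Good steps.** Call step $t$ *good* if $\|H_tu_t\|\le8\|\tau u_t\|+5$, where $\tau$ is the floor during its epoch. Since $\theta_t\ge\tau$ and $\tau\le\mathbf 1$, we have
$$\|\tau u_t\|^2\le\sum_j\min(g_{t,j}^2,1)\le2W_t.$$
Also, $\nabla F_h(y_t)-\nabla F_h(x_t)=-s_t\eta H_tu_t$, so $\|e_t\|\le2+\eta\|H_tu_t\|$. A good step thus satisfies
$$\|e_t\|^2\le\left(3+\tfrac14\|\tau u_t\|\right)^2\le18+W_t/4.$$

**Bad steps.** Every step satisfies $\|e_t\|^2\le d$. If an audited step is bad, Lemma 4.2 forces $\phi_j(A)>2\tau_j+d^{-1/2}$ for some $j$. Since $\tau_j$ never exceeds 1, this can happen at most $\log_2(2d)\le\ell$ times for each $j$. So at most $d\ell$ audited steps are bad.

Given an epoch, the probability of auditing a bad step equals its fraction of bad steps. Hence the expected number of bad steps is at most $Pd\ell$.

Inserting these bounds into (8) gives
$$\tfrac12\sum_t\mathbb EW_t\le64K+d+39T+2Pd^2\ell\le106\,T.$$
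By (3), the real run satisfies $\mathbb E\|\nabla F(\hat x)\|\le216$. Running the algorithm with $\epsilon/216$ in place of $\epsilon$ completes the proof. $\square$

## 5 Conclusions

We measured what an optimizer gives up by ignoring the scales of its gradients. For algorithms that treat all coordinates alike, the price relative to SGD is a factor $\sqrt d$, up to logarithms, plus $d\sigma^2/\epsilon^2$ samples. Drawdown SGD pays no more than this. The additive term is unavoidable for every scale-free algorithm. The multiplicative factor grows to $d$ for deterministic algorithms with exact gradients, and it disappears for small $\epsilon$ once coordinates may be probed separately. In particular, any dimension-free guarantee for Adam or AdamW under Assumptions 1.1 and 1.2 must rely on a nonzero stabilizer.

**Limitations.** First, the bounds on $N_{\rm sym}$ differ by a factor $\ell^6$, and we do not know whether the term $(Kd)^{2/3}$ is needed when $\sigma<\epsilon$ and $K<\sqrt d$. Second, without symmetry the complexity remains open for $\sqrt d\ll K\ll d^9$, and we have not tried to optimize the exponent 9. Third, these are worst-case results in the Euclidean geometry, so they do not contradict the advantage of scale-free methods on badly scaled problems. Finally, our tuning of Algorithm 1 uses $L$, $\Delta$ and $\sigma$, and we have not tested it on neural networks.
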